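\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}[assumption]{Definition}
\newtheorem{theorem}[assumption]{Theorem}
\newtheorem{remark}[assumption]{Remark}
\newtheorem{proposition}[assumption]{Proposition}
\newtheorem{lemma}[assumption]{Lemma}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{The Sharp Inertia-Independent Synchronization Threshold for Scheduled Multi-Slave Teleoperation with Common P+d Gains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies one master and $N$ slave manipulators coupled by proportional plus damping (P+d) controllers through a network that carries one slave's position at a time, with aperiodic sampling and symmetric time-varying delays. We derive a closed-form criterion that covers both Round-Robin and suitably weighted Try-Once-Discard scheduling and gives input-to-state stability of the velocities and position errors. Together with a slave-by-slave variant for Round-Robin, it accepts all gains and network bounds accepted by the matrix inequalities of Li \emph{et al.} For common gains and at least two degrees of freedom, the criterion is exact except possibly on its boundary. Beyond it we construct manipulators with the standard structural properties that have a periodic, unsynchronized free motion, under Round-Robin and under Try-Once-Discard with a common weight. The two protocols therefore have the same inertia-independent threshold, which is determined for every $N$ and every delay bound. For scalar gains $k_p,k_d$ and zero delay, the critical transmission interval is $(2k_d/k_p)\sqrt{6/((N+1)(2N+1))}$.
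\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{eleoperation} lets a person act on a distant environment and feel its reaction \cite{HS06}. When a task needs several cooperating robots, one master may command many slaves, which is the single-master-multiple-slaves (SMMS) configuration. A simple way to couple the robots is proportional plus damping (P+d) control. The damping must absorb the energy generated by delays and sampling, but the operator feels it as drag. It is therefore useful to know how much damping is really needed.

For one slave and continuous communication, sufficient damping was determined by Lee and Spong \cite{LS06} for constant delays and by Nu\~no \emph{et al.} \cite{NBOS09} for varying delays. Strict Lyapunov-Krasovskii functionals for delayed Euler-Lagrange networks were given in \cite{NSL20}. For sampled couplings, Colgate and Schenkel \cite{CS97} found the passivity bound of a virtual wall, and passivity conditions for sampled teleoperators appear in \cite{HL11,JT13}. In these works no slaves compete for a channel.

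Competition for a channel is resolved by a protocol, usually Round-Robin (RR) or Try-Once-Discard (TOD). Bounds on the maximum allowable transmission interval (MATI) and delay (MAD) of general networked systems have been obtained by small-gain arguments \cite{NT04,TNT07} and by discontinuous Lyapunov-Krasovskii functionals \cite{LFH15,FF16}. The error of a single sample-and-hold link can be estimated by Wirtinger's inequality \cite{LF12} or by integral quadratic constraints \cite{CKF19}.

The closest work is that of Li, Liu, He, Yin, Johansson and Zhang \cite{Li20}, who formulated the scheduled SMMS problem and the controller studied here. They gave one family of sufficient linear matrix inequalities (LMIs) for RR and another for TOD, neither of which involves the inertias. Later papers treat adaptive \cite{Li21} and event-triggered \cite{Li25} controllers, again by sufficient conditions, and \cite{Li25} retains the TOD jump inequality of \cite{Li20}. For fixed common scalar gains, the TOD inequalities of \cite{Li20} force both the MATI and the MAD to be $O(N^{-3/2})$, so that TOD appears much weaker than RR. We know of no necessary condition for this problem.

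This paper determines the threshold for common gains and enlarges the guaranteed region for arbitrary gains. Theorem~\ref{thm:suff} shows that a $2\times2$ matrix inequality gives synchronization under RR and under TOD with explicit weights. It also gives exponential decay in free motion, at a rate that depends on the size of the initial data, and input-to-state stability (ISS). Theorem~\ref{thm:nec} is the converse for common gains, a common TOD weight and at least two degrees of freedom: if the inequality is strictly violated, synchronization fails for some manipulators with the standard structural properties and some initial data. The case of equality is left open, and for unequal gains only sufficiency is proved. The main step is to merge the forward and backward network errors into one integral operator and to compute its worst-case norm over all admissible sampling sequences exactly.

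Section~\ref{sec:form} describes the system. Section~\ref{sec:main} proves the two theorems and compares them with the earlier LMIs. Section~\ref{sec:num} evaluates the criterion on the examples of \cite{Li20}, and Section~\ref{sec:con} concludes.

\textbf{Notations}: $|\cdot|$ is the Euclidean norm, and $|y|_Q^2=y^\top Qy$. Inequalities between symmetric matrices are meant in the sense of quadratic forms, and $\lambda_{\max}$ is the largest eigenvalue. The norms of $\mathcal L_2$ and $\mathcal L_\infty$ are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. We write $\ind\{\cdot\}$ for an indicator and $\langle\cdot\rangle$ for the mean of a periodic function. The letters $c,C$ without subscripts denote positive constants that may change from line to line. They may depend on the system data and the network bounds, but not on the solution or on the sampling and arrival instants.

\section{Problem Formulation and Preliminaries}\label{sec:form}

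The master ($j=m$) and the slaves ($j=1,\dots,N$) have $n$ degrees of freedom each and obey
\begin{equation}\label{eq:robot}
M_j(q_j)\ddot q_j+C_j(q_j,\dot q_j)\dot q_j+G_j(q_j)=f_j+\tau_j .
\end{equation}
Here $\tau_j$ is the control torque and $f_j$ is a locally square integrable external force. The constant formation offset of slave $i$ has been subtracted from $q_i$, so that synchronization means $q_m-q_i\to0$. The matrices $M_j,C_j$ are continuously differentiable and have the usual properties:
\begin{enumerate}
\item[P1.] $M_j$ is symmetric and lies between two fixed positive multiples of $I$.
\item[P2.] $\dot M_j-2C_j$ is skew symmetric.
\item[P3.] $|C_j(q,y)y'|\le c_j|y||y'|$ for some constant $c_j$.
\item[P4.] $\frac{d}{dt}C_j(q_j,\dot q_j)$ is bounded whenever $\dot q_j$ and $\ddot q_j$ are.
\end{enumerate}

Positions are sampled at instants $0=s_0<s_1<\cdots$ with $s_k\to\infty$. The packets sent at $s_k$, in both directions, arrive at $t_k$. We denote the MATI by $h>0$ and the MAD by $D\ge0$.

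\begin{assumption}\label{as:net}
For all $k\geq0$, $\;s_{k+1}-s_k\le h$, $\;s_k\le t_k\le s_k+D$ and $t_k\le t_{k+1}$.
\end{assumption}

At $s_k$ the master and one slave $i_k^*$ transmit. The stored slave positions are $\hat q_i^k=q_i(s_k)$ for $i=i_k^*$ and $\hat q_i^k=\hat q_i^{k-1}$ otherwise.

\begin{definition}
Under the RR protocol, the sequence $i_k^*$ repeats a fixed permutation of $1,\dots,N$. Under the TOD protocol with weights $Q_i>0$, $i_k^*$ is any maximizer of $|q_i(s_k)-\hat q_i^{k-1}|_{Q_i}$.
\end{definition}

Let $K_i^p,K_i^d$ be symmetric positive definite gains and $\bar K^d=\frac1N\sum_iK_i^d$. For $t\in[t_k,t_{k+1})$ the controller of \cite{Li20}, with the offsets subtracted in both torques, is
\begin{equation}\label{eq:ctrl}
\begin{aligned}
\tau_m&=-\frac1N\sum_{i=1}^NK_i^p(q_m-\hat q_i^k)-\bar K^d\dot q_m+G_m(q_m),\\
\tau_i&=-K_i^p(q_i-q_m(s_k))-K_i^d\dot q_i+G_i(q_i).
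\end{aligned}
\end{equation}
The initial data are arbitrary vectors $\hat q_i^{-1}$ (taken to be zero in \cite{Li20}) and arbitrary $C^1$ motions on $[0,t_0]$, or positions and velocities if $t_0=0$. Between arrivals each robot is PD controlled toward a constant set point, and its energy grows at a rate of at most $C|f_j|^2$. Hence solutions exist for all $t\ge t_0$.

Put $v_j=\dot q_j$ and $e_i=q_m-q_i$. Let $v,e,f$ be the stacked vectors and $x=(v,e)$. On $[t_k,t_{k+1})$ the network errors are $\varepsilon_m=q_m-q_m(s_k)$ and $\varepsilon_i=q_i-\hat q_i^k$, and the closed loop is
\begin{equation}\label{eq:loop}
\begin{aligned}
M_m\dot v_m+C_mv_m&=-\bar K^dv_m-\frac1N\sum_iK_i^p(e_i+\varepsilon_i)+f_m,\\
M_i\dot v_i+C_iv_i&=-K_i^dv_i+K_i^p(e_i-\varepsilon_m)+f_i .
\end{aligned}
\end{equation}
By P2, the energy $V=\frac12|v_m|_{M_m}^2+\frac1{2N}\sum_i\big(|v_i|_{M_i}^2+|e_i|_{K_i^p}^2\big)$ satisfies
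\begin{equation}\label{eq:energy}
\dot V=-\cD+\cP+v_m^\top f_m+\frac1N\sum_iv_i^\top f_i ,
\end{equation}
where the dissipated power and the power generated by the network are
\[
\cD=|v_m|_{\bar K^d}^2+\frac1N\sum_i|v_i|_{K_i^d}^2,\qquad
\cP=-\frac1N\sum_i\big(v_m^\top K_i^p\varepsilon_i+\varepsilon_m^\top K_i^pv_i\big).
\]

\section{Stability Analysis}\label{sec:main}

Let $\zeta$ be the $h$-periodic function with $\zeta(y)=y(h-y)$ on $[0,h]$. For $r=1,\dots,N$ define
\begin{equation}\label{eq:B}
\nu=\sqrt{\zeta(D)},\qquad \ell_r=rh+2D,\qquad B_r=\begin{bmatrix}\ell_r&\nu\\ \nu&0\end{bmatrix}.
\end{equation}
Thus $\nu\le h/2$ and $\nu^2\le hD$, and $\nu=0$ when $D$ is a multiple of $h$. Fix $Q_i>0$ and $\kappa_i>0$ with
\begin{equation}\label{eq:Q}
K_i^p(\bar K^d)^{-1}K_i^p\le Q_i\le\kappa_i^2K_i^d ,
\end{equation}
and let $\kappa_{(1)}\le\dots\le\kappa_{(N)}$ be the $\kappa_i$ in increasing order. The smallest $\kappa_i$ are obtained from
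\begin{equation}\label{eq:Qopt}
Q_i=K_i^p(\bar K^d)^{-1}K_i^p,\qquad \kappa_i=\max\{y^\top K_i^py':|y|_{\bar K^d}=|y'|_{K_i^d}=1\}.
\end{equation}
We consider two conditions.
\begin{enumerate}
\item[(A)] The protocol is RR, or TOD with the weights $Q_i$, and
\begin{equation}\label{eq:crit}
\frac1N\sum_{r=1}^N\kappa_{(r)}^2B_r^2<4I_2 .
\end{equation}
\item[(B)] The protocol is RR, and $\lambda_{\max}(B_N)K_i^p<2K_i^d$ for every $i$.
\end{enumerate}
Condition (B) is a supplement for very unequal dampings. For \emph{common gains} $K_i^p=K^p$, $K_i^d=K^d$, the choice \eqref{eq:Qopt} gives $\kappa_i=\kappa:=\lambda_{\max}((K^d)^{-1}K^p)$. Then \eqref{eq:crit} reads $\kappa\rho<2$, where $\rho^2=\lambda_{\max}(\frac1N\sum_rB_r^2)$, that is,
\begin{equation}\label{eq:rho}
\rho^2=\nu^2+\frac{d+\sqrt{d^2+4\bar\ell^{\,2}\nu^2}}{2},\qquad
\bar\ell=\frac{N+1}{2}h+2D,\qquad d=\bar\ell^{\,2}+\frac{N^2-1}{12}h^2 .
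\end{equation}

\subsection{Sufficiency under the RR and TOD protocols}

Let $z_i^k=|q_i(s_k)-\hat q_i^k|_{Q_i}$ and $\delta_i^k=\int_{s_k}^{s_{k+1}}|v_i|_{Q_i}dt$. The memory of the network is measured by
\[
Z(t)=\sum_i(z_i^k)^2+\int_{s_k}^t\cD\,ds,\qquad t\in[t_k,t_{k+1}).
\]
TOD may ignore a slave indefinitely. Nevertheless, the sum of the errors can be bounded as if the slaves always stood in a queue. The proof follows partial sums of the sorted errors, a device familiar from the analysis of greedy strategies in cup games \cite{DS87,BFK19}.

\begin{lemma}\label{lem:rank}
Under RR, or TOD with weights $Q_i$, there are permutations $i\mapsto r_i^k$ of $\{1,\dots,N\}$ such that, for $0\le k_0\le k$,
\begin{equation}\label{eq:rank}
\sum_iz_i^k\le\sum_{i:\,k_0+r_i^{k_0}>k}z_i^{k_0}+\sum_{l=k_0}^{k-1}\ \sum_{i:\,l+r_i^l>k}\delta_i^l .
\end{equation}
\end{lemma}

\begin{proof}
Under RR let $r_i^k$ be the $r\in\{1,\dots,N\}$ with $i_{k+r}^*=i$. Under TOD let $r_i^k$ be the position of $z_i^k$ in a nonincreasing ordering of $z_1^k,\dots,z_N^k$. Put $\Sigma_r^k=\sum_{i:\,r_i^k>r}z_i^k$. We claim that, for all $r\ge0$,
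\begin{equation}\label{eq:tail}
\Sigma_r^{k+1}\le\Sigma_{r+1}^k+\sum_{i:\,r_i^k>r+1}\delta_i^k .
\end{equation}
Both sides vanish for $r\ge N$, so let $r<N$. Just before transmission $k+1$, the error of slave $i$ is at most $z_i^k+\delta_i^k$.

Under RR, the set $\{i:r_i^{k+1}>r\}$ consists of $\{i:r_i^k>r+1\}$ and the slave $i_{k+1}^*$, whose error is reset to zero. This gives \eqref{eq:tail}. Under TOD a largest error is reset. Hence $\Sigma_r^{k+1}$ is the sum of the $N-r-1$ smallest errors before the transmission. It is at most the sum over any $N-r-1$ slaves, in particular over $\{i:r_i^k>r+1\}$, and \eqref{eq:tail} follows again.

Starting from $\Sigma_0^k$ and applying \eqref{eq:tail} $k-k_0$ times gives \eqref{eq:rank}.
\end{proof}

Extend the sampling sequence by $s_k=kh$ for $k<0$, and let $\iota(t)$ be the index with $s_{\iota(t)}\le t<s_{\iota(t)+1}$. For $r=1,\dots,N$ define
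\begin{equation}\label{eq:A}
(A_ru)(s)=\int_{s_{\iota(s-D)}}^{s_{\iota(s)+r}+D}u(t)\,dt,\qquad
(A_r^*w)(t)=\int_{s_{\iota(t-D)-r+1}}^{s_{\iota(t)+1}+D}w(s)\,ds .
\end{equation}
These operators are adjoint, since both have the kernel $\ind\{\iota(s-D)\le\iota(t),\ \iota(t-D)<\iota(s)+r\}$. The next lemma uses the Schur test \cite{HS78} with a test function adapted to the sampling sequence.

\begin{lemma}\label{lem:op}
Let $a_1,\dots,a_N\ge0$, not all zero, and $\lambda=\lambda_{\max}(\sum_ra_rB_r^2)$. For every sampling sequence with gaps at most $h$,
\begin{equation}\label{eq:op}
\sum_ra_r\|A_ru\|_2^2\le\lambda\|u\|_2^2,\qquad u\in\mathcal L_2(\mathbb R).
\end{equation}
If $s_k=kh$ for all $k$, there is a positive $h$-periodic step function $\phi$ with $\sum_ra_rA_r^*A_r\phi=\lambda\phi$.
\end{lemma}

\begin{proof}
The function $\zeta$ is even and subadditive. Indeed, let $y,y'\in[0,h]$. If $y+y'\le h$, then $\zeta(y)+\zeta(y')-\zeta(y+y')=2yy'\ge0$. Otherwise apply this to $h-y$ and $h-y'$.

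Define $\psi=\psi_++\psi_-$, where
\[
\psi_+(t)=s_{\iota(t)+1}-t-\frac h2,\qquad \psi_-(t)=t-D-s_{\iota(t-D)}-\frac h2 .
\]
Then $\psi>-h$. We first show that
\begin{equation}\label{eq:psi}
\int_{s_k}^{s_l+D}\psi\,dt\le\nu^2\qquad\text{whenever }k\le l .
\end{equation}
The integral of $\psi_+$ over a whole sampling gap of length $\Delta$ is $-\zeta(\Delta)/2$, so $[s_k,s_l]$ contributes at most zero. The interval $[s_l,s_l+D]$ consists of whole gaps $\Delta_1,\Delta_2,\dots$ and a last piece of length $y=D-\sum_i\Delta_i\in[0,h)$. That piece contributes at most
\[
\int_0^y\Big(\frac h2-t\Big)dt=\frac{\zeta(y)}2\le\frac12\Big(\zeta(D)+\sum_i\zeta(\Delta_i)\Big).
\]
The whole gaps cancel the last sum. Hence the integral of $\psi_+$ is at most $\nu^2/2$. The integral of $\psi_-$ equals $\int_{s_k-D}^{s_l}(t-s_{\iota(t)}-h/2)\,dt$, and the same argument with time reversed bounds it by $\nu^2/2$. This proves \eqref{eq:psi}.

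Since $s_{\iota(t)+1}+D-s_{\iota(t-D)}=\ell_1+\psi(t)$, both $A_r1$ and $A_r^*1$ are at most $\ell_r+\psi$. Both intervals in \eqref{eq:A} have the form required in \eqref{eq:psi}. Thus, for constants $y,y'\ge0$,
\begin{equation}\label{eq:cone}
A_r(y+y'\psi)\le(\ell_ry+\nu^2y')+y\psi,
\end{equation}
and the same holds for $A_r^*$. Put $d_l=\sum_ra_r\ell_r^{\,l}$ for $l=0,1,2$. The operator $A_r^*$ preserves order, so two applications of \eqref{eq:cone} give
\[
\sum_ra_rA_r^*A_r(y+\psi)\le\big[(d_2+d_0\nu^2)y+d_1\nu^2\big]+(d_1y+d_0\nu^2)\psi .
\]
Let $y$ be the positive root of $d_1y^2=d_2y+d_1\nu^2$, and let $\phi=y+\psi$. Then $y\ge d_2/d_1\ge h$, so $\phi>0$. The right side above equals $(d_1y+d_0\nu^2)\phi$, and
\[
d_1y+d_0\nu^2=d_0\nu^2+\frac{d_2+\sqrt{d_2^2+4d_1^2\nu^2}}2
=\lambda_{\max}\begin{bmatrix}d_2+d_0\nu^2&d_1\nu\\ d_1\nu&d_0\nu^2\end{bmatrix}=\lambda .
\]
By the Cauchy-Schwarz inequality, $(A_ru)^2\le(A_r\phi)\,A_r(u^2/\phi)$. Integrating and summing, we obtain
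\[
\sum_ra_r\|A_ru\|_2^2\le\int\frac{u^2}{\phi}\sum_ra_rA_r^*A_r\phi\,dt\le\lambda\|u\|_2^2 .
\]

Finally let $s_k=kh$, and let $\theta\in[0,h)$ be the remainder of $D$ modulo $h$. Then $\psi$ is $h$-periodic, equal to $h-\theta$ on $[0,\theta)$ and to $-\theta$ on $[\theta,h)$. Hence \eqref{eq:psi} and \eqref{eq:cone} are equalities, which gives the last assertion.
\end{proof}

\begin{lemma}\label{lem:diss}
Suppose that Assumption~\ref{as:net} and one of (A), (B) hold. There are $\epsilon,C>0$ such that, for $t_0\le a\le b$,
\begin{equation}\label{eq:diss}
\int_a^b\big(|\cP|+\epsilon Z-(1-\epsilon)\cD\big)\,dt\le CZ(a).
\end{equation}
\end{lemma}

\begin{proof}
Let $a\in[t_{k_0},t_{k_0+1})$, $H=Nh+D$ and $\cE=\int_{s_{k_0}}^b\cD\,dt$. Note that $\cE\le Z(a)+\int_a^b\cD\,dt$. We prove that, for a constant $\Lambda<2$,
\begin{equation}\label{eq:two}
\int_a^bZ\,dt\le C(Z(a)+\cE),\qquad \int_a^b|\cP|\,dt\le\frac\Lambda2\cE+C\sqrt{Z(a)\cE}.
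\end{equation}
Young's inequality then gives \eqref{eq:diss} for small $\epsilon$.

Take $t\in[a,b]\cap[t_k,t_{k+1})$. Then $k\ge k_0$ and $t<s_{k+1}+D$. Consequently
\begin{equation}\label{eq:timing}
\iota(t-D)\le k,\qquad\text{and}\qquad t<s_{l+r}+D\le s_l+H\quad\text{if } l+r>k,\ 1\le r\le N .
\end{equation}
Lemma~\ref{lem:rank} and the Cauchy-Schwarz inequality now give
\[
Z(t)\le CZ(a)\ind\{t<a+H\}+C\int_{\max(s_{k_0},\,t-H)}^t\cD\,ds .
\]
Integration yields the first inequality in \eqref{eq:two}.

Assume (A), and let $\Lambda^2$ be the largest eigenvalue of the left side of \eqref{eq:crit}. Put $u=|v_m|_{\bar K^d}$ and $w_i=|v_i|_{Q_i}$ on $[s_{k_0},b]$, and $u=w_i=0$ elsewhere. Write $r_i(s)=r_i^{\iota(s)}$ for $s\geq0$. We have $|\varepsilon_i(t)|_{Q_i}\le z_i^k+\int_{s_k}^tw_i\,ds$, and $\iota(s)+r_i(s)>k$ for $s\ge s_k$. By \eqref{eq:rank} and \eqref{eq:timing},
\begin{align}
\sum_i|\varepsilon_i(t)|_{Q_i}&\le\sqrt{NZ(a)}\,\ind\{t<a+H\}
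+\sum_i\int_{s_{k_0}}^tw_i(s)\ind\{t<s_{\iota(s)+r_i(s)}+D\}\,ds,\label{eq:back}\\
|\varepsilon_m(t)|_{\bar K^d}&\le\int_{s_{\iota(t-D)}}^tu(s)\,ds .\label{eq:forw}
\end{align}
By \eqref{eq:Q}, $|y^\top K_i^py'|\le|y|_{\bar K^d}|y'|_{Q_i}$. Multiply \eqref{eq:back} by $u(t)$ and \eqref{eq:forw} by $\sum_iw_i(t)$, integrate over $[a,b]$, and exchange the order of integration in the first product. The factor $w_i(s)$ then multiplies integrals of $u$ over subsets of $[s,s_{\iota(s)+r_i(s)}+D]$ and of $[s_{\iota(s-D)},s]$. These two intervals join to form the one in \eqref{eq:A}. Therefore
\begin{equation}\label{eq:merged}
\int_a^b|\cP|\,dt\le C\sqrt{Z(a)\cE}+\frac1N\sum_i\int_{s_{k_0}}^b w_i(s)(A_{r_i(s)}u)(s)\,ds .
\end{equation}
For each $s$, the numbers $r_i(s)$ are a permutation of $1,\dots,N$, and $(A_ru)(s)$ is nonnegative and nondecreasing in $r$. The rearrangement inequality gives $\sum_i\kappa_i^2(A_{r_i(s)}u)^2(s)\le\sum_r\kappa_{(r)}^2(A_ru)^2(s)$. By the Cauchy-Schwarz inequality and Lemma~\ref{lem:op} with $a_r=\kappa_{(r)}^2/N$, the last term of \eqref{eq:merged} is at most
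\[
\Lambda\|u\|_2\Big(\frac1N\sum_i\kappa_i^{-2}\|w_i\|_2^2\Big)^{1/2}\le\frac\Lambda2\cE ,
\]
where we used $w_i\le\kappa_i|v_i|_{K_i^d}$.

Assume (B), and choose $\Lambda<2$ with $\lambda_{\max}(B_N)K_i^p\le\Lambda K_i^d$ for all $i$. Put $u_i=|v_m|_{K_i^d}$ and $w_i=|v_i|_{K_i^d}$, truncated as before. Each slave is served once in any $N$ consecutive steps. Hence, for each $i$,
\[
|\varepsilon_i(t)|_{K_i^d}\le C\sqrt{Z(a)}\,\ind\{t<a+H\}+\int_{s_{k_0}}^tw_i(s)\ind\{t<s_{\iota(s)+N}+D\}\,ds .
\]
The same exchange of integrals gives \eqref{eq:merged} with its last term replaced by
\[
\frac{\Lambda}{N\lambda_{\max}(B_N)}\sum_i\int w_i\,A_Nu_i\,ds\le\frac\Lambda N\sum_i\|w_i\|_2\|u_i\|_2\le\frac\Lambda2\cE .
\]
Here Lemma~\ref{lem:op} was used with $a_N=1$ and all other weights zero.
\end{proof}

\begin{theorem}\label{thm:suff}
Consider the closed loop \eqref{eq:loop} under P1--P3 and Assumption~\ref{as:net}, and suppose that (A) or (B) holds. Put $X_0=|x(t_0)|^2+Z(t_0)$. There are $c,C>0$ for which the following statements are true.
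\begin{enumerate}
\item If $f\equiv0$, then $|x(t)|^2\le CX_0\exp\big(-c(t-t_0)/\sqrt{1+X_0}\big)$.
\item If $f\in\mathcal L_\infty$, then the velocities and the position errors satisfy the ISS estimate
\[
|x(t)|^2\le CX_0\exp\Big(-\frac{c(t-t_0)}{\sqrt{1+X_0}}\Big)+C\big(\|f\|_\infty^2+\|f\|_\infty^4\big).
\]
\item If $f\in\mathcal L_2$, then $x$ is bounded and $x(t)\to0$.
\item If all robots are eventually at rest, then eventually $f_m=-\frac1N\sum_if_i$ almost everywhere.
\end{enumerate}
In particular, for common gains these statements hold under RR and under TOD with the common weight \eqref{eq:Qopt} whenever $\kappa\rho<2$.
\end{theorem}

\begin{proof}
Fix a solution and let $F$ be a primitive of the integrand in \eqref{eq:diss}. In the manner of Willems' available storage \cite{W72}, put
\[
S(t)=\sup_{b\ge t}F(b)-F(t).
\]
Lemma~\ref{lem:diss} gives $0\le S\le CZ$. Since $F$ is locally Lipschitz, the supremum is a locally Lipschitz, nonincreasing function of $t$. Hence $\dot S\le-\dot F$ almost everywhere. By \eqref{eq:energy},
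\begin{equation}\label{eq:VS}
\dot V+\dot S\le-\epsilon(\cD+Z)+C|v||f|\le-c(|v|^2+Z)+C|f|^2 .
\end{equation}

To obtain decay of $e$ we add a normalized cross term, a standard device for manipulators \cite{WRK93}. Let $\varpi=\sqrt{1+|e|^2}$ and $U=-\varpi^{-1}\sum_ie_i^\top M_iv_i$. By P2 and \eqref{eq:loop},
\[
\frac d{dt}(M_iv_i)=C_i^\top v_i-K_i^dv_i+K_i^p(e_i-\varepsilon_m)+f_i .
\]
The map $e\mapsto e/\varpi$ is bounded by one and is Lipschitz. Moreover $|\dot e|\le C|v|$, $|\varepsilon_m|^2\le CZ$, and $|C_i^\top v_i|\le C|v|^2$ by P3. Young's inequality therefore gives
\begin{equation}\label{eq:U}
\dot U\le-c\,\frac{|e|^2}{\varpi}+C(|v|^2+Z+|f|^2).
\end{equation}
Let $W=V+S+\epsilon'U$ with a small constant $\epsilon'>0$. Since $|U|\le C|e||v|$, we have $c|x|^2\le W\le C(|x|^2+Z)$, and so $\varpi\le C\sqrt{1+W}$. By \eqref{eq:VS} and \eqref{eq:U} there are $\gamma_1,\gamma_2>0$ with
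\begin{equation}\label{eq:W}
\dot W\le-\frac{2\gamma_1W}{\sqrt{1+W}}+\gamma_2|f|^2\quad\text{almost everywhere.}
\end{equation}

Let $y=\gamma_2\|f\|_\infty^2/\gamma_1$. If $W\ge y+y^2$, then $W/\sqrt{1+W}\ge y$ and $\dot W\le-\gamma_1W/\sqrt{1+W}$. Hence
\[
W(t)\le\max\Big\{y+y^2,\ W(t_0)\exp\Big(-\frac{\gamma_1(t-t_0)}{\sqrt{1+W(t_0)}}\Big)\Big\}.
\]
As $W(t_0)\le CX_0$, Claims 1 and 2 follow.

If $f\in\mathcal L_2$, then $W\le W(t_0)+\gamma_2\|f\|_2^2$. Thus $\dot W\le-\gamma_3W+\gamma_2|f|^2$ for some $\gamma_3>0$, and $W\to0$. This is Claim 3.

If all robots are eventually at rest, then $\varepsilon_m$ eventually vanishes, and so do the $\varepsilon_i$ by Lemma~\ref{lem:rank}. Then \eqref{eq:loop} gives $f_m=\frac1N\sum_iK_i^pe_i=-\frac1N\sum_if_i$.
\end{proof}

\subsection{Necessity for common gains}

Let $\mu:\mathbb R^n\to(0,\infty)$ be smooth and constant outside a compact set. The Euler-Lagrange system with kinetic energy $\frac12\mu(q)|\dot q|^2$ has the matrices
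\begin{equation}\label{eq:conf}
M_\mu=\mu I,\qquad C_\mu=\tfrac12\big[(\nabla\mu^\top\dot q)I+\dot q\,\nabla\mu^\top-\nabla\mu\,\dot q^\top\big].
\end{equation}
Here $\dot M_\mu-2C_\mu=\nabla\mu\,\dot q^\top-\dot q\,\nabla\mu^\top$, and $\mu$, $1/\mu$ and all derivatives of $\mu$ are bounded. Hence P1--P4 hold. The next lemma turns a closed curve along which the controller does positive net work into a true motion of such a system, without changing its samples.

\begin{lemma}\label{lem:real}
Let $\mathcal T\subset\mathbb R$ be a nonempty $T$-periodic set with finitely many points per period. Let $g:\mathbb R\to\mathbb R^n$ be $T$-periodic and constant between consecutive points of $\mathcal T$. Let $p:\mathbb R\to\mathbb R^n$ be smooth, $T$-periodic and injective on $[0,T)$, with $\dot p\ne0$ everywhere and
\begin{equation}\label{eq:work}
\big\langle g^\top\dot p-|\dot p|_{K^d}^2\big\rangle>0 .
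\end{equation}
Then, for some $\mu$ as above, the equation
\[
M_\mu\ddot q+C_\mu\dot q=g-K^pq-K^d\dot q
\]
has a $T$-periodic, $C^1$ and piecewise smooth solution with $\dot q\ne0$ everywhere and $q=p$ on $\mathcal T$.
\end{lemma}

\begin{proof}
Let $\theta_0<\dots<\theta_L=\theta_0+T$ be consecutive points of $\mathcal T$. For a curve $q$ put $F_q=g-K^pq-K^d\dot q$ and
\[
w_l(q)=\int_{\theta_l}^{\theta_{l+1}}F_q^\top\dot q\,dt
=\Phi_l(q(\theta_{l+1}))-\Phi_l(q(\theta_l))-\int_{\theta_l}^{\theta_{l+1}}|\dot q|_{K^d}^2dt .
\]
Here $\Phi_l(y)=g_l^\top y-\frac12|y|_{K^p}^2$, and $g_l$ is the value of $g$ on $(\theta_l,\theta_{l+1})$. By \eqref{eq:work}, $\sum_lw_l(p)>0$. We can therefore choose numbers $E_l$ with $E_L=E_0$ and $E_{l+1}-E_l<w_l(p)$. Add a common constant to them so that each exceeds twice the maximum of all $|\Phi_l|$ within distance one of the curve $p$.

\emph{Step 1: the curve near $\mathcal T$.} Let $\mu_l=2E_l/|\dot p(\theta_l)|^2$. Let $y_l$ solve $\mu_l\ddot y=F_y$ with the position and velocity of $p$ at $\theta_l$. Take a smooth cutoff $\chi$ that is supported in $[-1,1]$ and equals one near zero. Near each $\theta_l$, and periodically, replace $p$ by
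\[
\tilde p=p+\chi\big((t-\theta_l)/\epsilon\big)(y_l-p).
\]
Since $y_l-p=O(|t-\theta_l|^2)$ and $\dot y_l-\dot p=O(|t-\theta_l|)$, the change is $O(\epsilon)$ in the $C^1$ norm. Embeddings of a circle form a $C^1$-open set. Thus, for small $\epsilon$, the curve $\tilde p$ is still embedded, lies within distance one of $p$, and satisfies $w_l(\tilde p)>E_{l+1}-E_l$. It is smooth outside $\mathcal T$.

\emph{Step 2: removal of the surplus work.} On $[\theta_l,\theta_{l+1}]$ put $q=\tilde p\circ\varsigma$, where $\varsigma$ is a smooth self-map of this interval with $\dot\varsigma>0$ that is the identity near both ends. Only the term $\int|\dot q|_{K^d}^2dt$ of $w_l(q)$ depends on $\varsigma$. It becomes arbitrarily large when a fixed arc is traversed in a short time. The admissible maps form a convex set containing the identity. By the intermediate value theorem, we can choose $\varsigma$ so that $w_l(q)=E_{l+1}-E_l$.

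\emph{Step 3: the inertia along the curve.} The function $E(t)=E_0+\int_{\theta_0}^tF_q^\top\dot q\,ds$ is $T$-periodic, and $E(\theta_l)=E_l$. On $[\theta_l,\theta_{l+1}]$ it satisfies
\[
E(t)\ge E_{l+1}-\Phi_l(q(\theta_{l+1}))+\Phi_l(q(t))>0 .
\]
Define
\[
\bar\mu=\frac{2E}{|\dot q|^2},\qquad \eta=\frac2{|\dot q|^2}\Big(\frac d{dt}(\bar\mu\dot q)-F_q\Big).
\]
Near $\theta_l$ we have $q=y_l$, hence $E=\frac12\mu_l|\dot q|^2$, $\bar\mu=\mu_l$ and $\eta=0$. Elsewhere $\bar\mu$ and $\eta$ are smooth. Differentiating $E=\frac12\bar\mu|\dot q|^2$ gives
\begin{equation}\label{eq:compat}
\eta^\top\dot q=\dot{\bar\mu}.
\end{equation}

\emph{Step 4: extension to $\mathbb R^n$.} We need a positive $\mu$ with $\mu(q(t))=\bar\mu(t)$ and $\nabla\mu(q(t))=\eta(t)$. Near $q(\theta_l)$ the constant $\mu_l$ has these properties. Near any other point of the curve, choose a smooth function $t(y)$ with $t(q(s))=s$, and take
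\[
y\mapsto\bar\mu(t(y))+\eta(t(y))^\top\big(y-q(t(y))\big).
\]
This function is positive near the point, and by \eqref{eq:compat} its gradient on the curve is $\eta$. On the complement of the curve take the constant one. Cover the curve by finitely many bounded neighbourhoods of the first two kinds, and glue the local functions by a partition of unity. Their values and gradients agree on the curve, so the resulting $\mu$ has the required properties and equals one outside a compact set. Finally,
\[
M_\mu\ddot q+C_\mu\dot q=\frac d{dt}(\bar\mu\dot q)-\frac12|\dot q|^2\eta=F_q .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:nec}
Let $n\ge2$, let the gains be common, and suppose that $\kappa\rho>2$. Fix any $Q>0$, and let $s_k=kh$ and $t_k=s_k+D$. Then there are manipulators of the form \eqref{eq:conf}, hence satisfying P1--P4, and initial data with the following property. With $f\equiv0$, the solution of \eqref{eq:loop} is periodic, no robot's velocity ever vanishes, and no $e_i$ tends to zero. The same solution occurs under RR and under TOD with $Q_1=\dots=Q_N=Q$.
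\end{theorem}

\begin{proof}
We work with all $k\in\mathbb Z$, and number the slaves so that $i_k^*\equiv k\pmod N$ under RR. At time $t$ the controller uses the positions of the master and of slave $i$ that were sampled at
\[
\sigma(t)=h\Big\lfloor\frac{t-D}h\Big\rfloor,\qquad
\sigma_i(t)=ih+Nh\Big\lfloor\frac{t-D-ih}{Nh}\Big\rfloor ,
\]
respectively.

\emph{Step 1: speed profiles.} For an $h$-periodic $\alpha$ and an $Nh$-periodic $\beta$, put
\[
J=\Big\langle\alpha(t)\int_{\sigma_N(t)}^t\beta\,ds+\beta(t)\int_{\sigma(t)}^t\alpha\,ds\Big\rangle .
\]
Let $r(s)$ be the $Nh$-periodic function equal to $N-l$ on $[lh,(l+1)h)$, $0\le l<N$. The conditions $\sigma_N(t)\le s\le t$ and $s\le t<s_{\iota(s)+r(s)}+D$ are equivalent. Hence $J=\langle\beta(s)(A_{r(s)}\alpha)(s)\rangle$.

Take $\alpha=\phi$ from Lemma~\ref{lem:op} with $a_r=1/N$, and $\beta(s)=(A_{r(s)}\phi)(s)$. Each $A_r\phi$ is $h$-periodic, so
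\[
J=\langle\beta^2\rangle=\frac1N\sum_r\langle(A_r\phi)^2\rangle=\rho^2\langle\phi^2\rangle .
\]
Thus $J=\rho\sqrt{\langle\alpha^2\rangle\langle\beta^2\rangle}$. The form $J$ is bilinear and continuous in mean square. After mollifying and rescaling, we obtain smooth positive $\alpha,\beta$ with the same periods, with $\langle\alpha\rangle=\langle\beta\rangle=1$, and with $\kappa J>2\sqrt{\langle\alpha^2\rangle\langle\beta^2\rangle}$.

Choose $\xi_1\ne0$ with $K^p\xi_1=\kappa K^d\xi_1$, and $\xi_2$ linearly independent of $\xi_1$. Consider the ellipse $\Gamma(\vartheta)=\xi_1\cos\vartheta+\xi_2\sin\vartheta$. Let $a_p=\langle|\Gamma'|_{K^p}^2\rangle$ and $a_d=\langle|\Gamma'|_{K^d}^2\rangle$. Since $a_p/a_d\to\kappa$ as $\xi_2\to0$, we can fix $\xi_2$ so that
\begin{equation}\label{eq:surplus}
\Delta:=\tfrac12a_pJ-a_d\sqrt{\langle\alpha^2\rangle\langle\beta^2\rangle}>0 .
\end{equation}

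\emph{Step 2: phases.} For a constant $\delta$ define
\[
X(t)=\int_0^t\alpha\,ds,\qquad Y_i(t)=\delta+ih+\int_0^{t-ih}\beta\,ds .
\]
The functions $X(t)-t$ and $Y_i(t)-t$ are $Nh$-periodic. A time shift by $ih$ shows that
\[
J_m=\langle\dot X\,(X-Y_i\circ\sigma_i)\rangle,\qquad J_s=\langle\dot Y_i\,(Y_i-X\circ\sigma)\rangle
\]
do not depend on $i$. Taking $i=N$ gives $J_m+J_s=J+\langle(\dot X-\dot Y_N)(X-Y_N)\rangle=J$. As functions of $\delta$, $J_m$ and $J_s$ have slopes $-1$ and $1$. Fix $\delta$ so that $J_m=J_s=J/2$.

\emph{Step 3: reference curves.} Let $b=\sqrt{\langle\alpha^2\rangle/\langle\beta^2\rangle}$. For a large integer $L\geq3$ put $T=LNh$, $\omega=2\pi/T$, and
\[
p_m=\Gamma(\omega X),\qquad p_i=-b\,\Gamma(\omega Y_i),\qquad
g_m=\frac1N\sum_iK^p\,p_i\circ\sigma_i,\qquad g_i=K^p\,p_m\circ\sigma .
\]
Each $p_j$ goes once around an ellipse in time $T$, with nonzero velocity. Since $\langle\dot p_j^\top K^pp_j\rangle=0$, Taylor expansion gives
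\begin{align*}
\langle g_m^\top\dot p_m\rangle&=\frac bN\sum_i\big\langle\dot p_m^\top K^p[\Gamma(\omega X)-\Gamma(\omega Y_i\circ\sigma_i)]\big\rangle
=\frac{b\omega^2}N\sum_i\big\langle\dot X(X-Y_i\circ\sigma_i)|\Gamma'(\omega t)|_{K^p}^2\big\rangle+O(\omega^3),\\
\langle g_i^\top\dot p_i\rangle&=\big\langle\dot p_i^\top K^p[\Gamma(\omega X\circ\sigma)-\Gamma(\omega Y_i)]\big\rangle
=b\omega^2\big\langle\dot Y_i(Y_i-X\circ\sigma)|\Gamma'(\omega t)|_{K^p}^2\big\rangle+O(\omega^3).
\end{align*}
The function $|\Gamma'(\omega t)|_{K^p}^2-a_p$ is a harmonic of frequency $2\omega$. For $L\ge3$ it is orthogonal to every $Nh$-periodic function. Both means therefore equal $\frac12b\omega^2a_pJ+O(\omega^3)$. In the same way,
\[
\langle|\dot p_m|_{K^d}^2\rangle=\omega^2a_d\langle\alpha^2\rangle+O(\omega^3),\qquad
\langle|\dot p_i|_{K^d}^2\rangle=\omega^2a_db^2\langle\beta^2\rangle+O(\omega^3).
\]
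By the choice of $b$ and \eqref{eq:surplus}, for every robot $j$ and large $L$,
\[
\big\langle g_j^\top\dot p_j-|\dot p_j|_{K^d}^2\big\rangle=b\Delta\omega^2+O(\omega^3)>0 .
\]

\emph{Step 4: the closed loop.} Apply Lemma~\ref{lem:real} to each pair $(p_j,g_j)$ with $\mathcal T=h\mathbb Z\cup(D+h\mathbb Z)$. This gives manipulators and periodic motions $q_j$ with $q_j(s_k)=p_j(s_k)$ for all $k$. The inputs $g_j$ depend only on these samples, so they are exactly the inputs that the motions $q_j$ generate through \eqref{eq:ctrl}. Hence the $q_j$ solve \eqref{eq:loop} under RR with $f\equiv0$. The initial data, including $\hat q_i^{-1}$, are read off from this solution. Moreover $e_i(s_k)=(1+b)\Gamma(\omega s_k)+O(\omega)$, which stays away from zero for large $L$.

It remains to check that TOD makes the same choices. Suppose that slave $i$ was last served at $s_{k-l}$, where $1\le l\le N$. Then $Y_i(s_k)-Y_i(s_{k-l})=\int_0^{lh}\beta\,ds$. Uniformly in $k$,
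\[
|q_i(s_k)-\hat q_i^{k-1}|_Q=b\,\omega\,|\Gamma'(\omega s_k)|_Q\int_0^{lh}\beta\,ds+O(\omega^2).
\]
Since $\beta>0$ and $\min|\Gamma'|_Q>0$, for large $L$ the unique maximizer is the slave with $l=N$. This is the slave that RR serves.
\end{proof}

\begin{remark}
Theorem~\ref{thm:nec} concerns the whole class P1--P4 and arbitrary initial data. It shows that, apart from the case $\kappa\rho=2$, no criterion valid for that class can improve on $\kappa\rho<2$. The constructed inertias are not claimed to be those of serial linkages, and a particular robot may tolerate larger $h$ or $D$.
\end{remark}

\begin{remark}
For scalar common gains, $\kappa=k_p/k_d$. As $h\to0$ we have $\rho\to2D$, and the criterion becomes $k_pD<k_d$, the symmetric case of the condition in \cite{NBOS09}. For $N=1$ and $D=0$ it is $k_d>k_ph/2$, which has the form of the bound in \cite{CS97}. When sampling and delay are both present, the threshold also depends, through $\nu$, on the fractional part of $D/h$.
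\end{remark}

\subsection{Comparison with the earlier criteria}

Let $N\geq2$, $h_M=h+D$ and $h_S=Nh+D$. After Schur complements, the RR criterion of \cite{Li20} asks for $R_m,R_i>0$ such that, for all $i$,
\begin{equation}\label{eq:oldRR}
h_MR_m+h_SK_i^pR_i^{-1}K_i^p<2K_i^d,\qquad h_SR_i+h_MK_i^pR_m^{-1}K_i^p<2K_i^d .
\end{equation}
We read the TOD criterion with the gain $K_l^p$ multiplying the error of slave $l$, as in its derivation. It asks for $R_m,R_i,U_i,P_i,\tilde Q_i>0$ such that, for all $i$,
\begin{gather}
h_M\Big(R_m+K_i^pR_i^{-1}K_i^p+\sum_{l\ne i}K_l^pU_l^{-1}K_l^p\Big)<2K_i^d,\label{eq:old1}\\
h_M\big(P_i+R_i+K_i^pR_m^{-1}K_i^p\big)<2K_i^d,\label{eq:old2}\\
\begin{bmatrix}U_i-\tilde Q_i/(N-1)&\tilde Q_i\\ \tilde Q_i&\tilde Q_i-P_i\end{bmatrix}<0 .\label{eq:old3}
\end{gather}

\begin{proposition}\label{prop:comp}
If \eqref{eq:oldRR} is feasible, then the inequalities in (B) hold. If \eqref{eq:old1}--\eqref{eq:old3} are feasible, then \eqref{eq:crit} holds for the choice \eqref{eq:Qopt}.
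\end{proposition}

\begin{proof}
Add the two inequalities \eqref{eq:oldRR} and use $R+KR^{-1}K\ge2K$. This gives $(h_M+h_S)K_i^p<2K_i^d$. The first assertion follows because $\lambda_{\max}(B_N)\le\ell_N+\nu<\ell_N+h=h_M+h_S$.

Inequality \eqref{eq:old3} implies $\tilde Q_i>(N-1)U_i$ and $P_i>N\tilde Q_i$, so
\begin{equation}\label{eq:PU}
P_i>N(N-1)U_i .
\end{equation}
Average \eqref{eq:old1} over the slaves, and keep only $R_m$ and the terms that belong to one slave $i$:
\[
h_M\Big(R_m+\frac1NK_i^pR_i^{-1}K_i^p+\frac{N-1}NK_i^pU_i^{-1}K_i^p\Big)<2\bar K^d .
\]
Evaluate this at $y$ and \eqref{eq:old2} at $y'$, where $y,y'$ attain the maximum in \eqref{eq:Qopt}, and add. Using \eqref{eq:PU} and pairing the terms in $R_m$, $R_i$ and $U_i$, we obtain $2h_M\kappa_i\big(1+N^{-1/2}+(N-1)\big)<4$. Thus $(N+N^{-1/2})h_M\kappa_i<2$. On the other hand, for $N\ge2$,
\[
\lambda_{\max}(B_N)\le\ell_N+\nu^2/\ell_N\le Nh+(2+1/N)D\le(N+N^{-1/2})h_M .
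\]
Since $B_r^2\le\lambda_{\max}(B_N)^2I_2$ for every $r$, \eqref{eq:crit} follows.
\end{proof}

\begin{remark}
Consider scalar common gains. Inequalities \eqref{eq:old1}, \eqref{eq:old2} and \eqref{eq:PU} force $\kappa(h+D)(N-1)\sqrt N<2$. In contrast, $\rho\le(N+\frac12)h+2D$. Hence TOD tolerates every delay bound $D<1/\kappa$, whatever $N$ is, with $h$ of order $1/N$. For $D=0$ the threshold $\kappa\rho=2$ is
\[
h=\frac2\kappa\sqrt{\frac6{(N+1)(2N+1)}} ,
\]
which is more than $\sqrt3$ times the bound $2/(\kappa(N+1))$ imposed by \eqref{eq:oldRR}.
\end{remark}

\section{Numerical Studies}\label{sec:num}

We evaluate \eqref{eq:crit} for the three examples of \cite{Li20}, all with $K_i^d=20I$. The first two have $K_i^p=20I$, so $\kappa=1$. The third has $K_i^p=10I,20I,30I$, for which \eqref{eq:Qopt} gives $Q_i=5I,20I,45I$ and $\kappa_i=0.5,1,1.5$. Table~\ref{tab} lists the allowable MATI. Its last row comes from the closed-form criterion and is rounded down; no simulation is involved.

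\begin{table}[h]\centering
\caption{Allowable MATI in seconds. The first two rows are as reported in the arXiv version of \cite{Li20}. A dash means infeasible.}\label{tab}
\begin{tabular}{l|ccc|ccc|ccc}
\hline
&\multicolumn{3}{c|}{$N=2$, common gains}&\multicolumn{3}{c|}{$N=3$, common gains}&\multicolumn{3}{c}{$N=3$, unequal gains}\\
MAD&0&0.2&0.5&0&0.2&0.5&0&0.2&0.5\\
\hline
RR, \cite{Li20}&0.6666&0.5333&0.3333&0.5&0.4&0.25&0.3333&0.2333&0.1\\
TOD, \cite{Li20}&0.4531&0.2431&--&0.2411&0.0411&--&0.2066&0.0066&--\\
RR and TOD, Theorem~\ref{thm:suff}&1.264&0.974&0.628&0.925&0.728&0.478&0.699&0.538&0.321\\
\hline
\end{tabular}
\end{table}

In the six columns with common gains, adding $0.001$ to the last row gives $\kappa\rho>2$. By Theorem~\ref{thm:nec}, for $n\ge2$ these six entries are optimal to the digits shown. The improvement is largest for TOD with delay. For three slaves with common gains and a MAD of $0.2$\,s, the guaranteed MATI rises from $0.0411$\,s to $0.728$\,s.

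\section{Conclusion}\label{sec:con}

A single closed-form inequality has been shown to give synchronization and ISS of P+d controlled SMMS teleoperators under RR and suitably weighted TOD scheduling, with aperiodic sampling and symmetric varying delays. For common gains, the common weight \eqref{eq:Qopt} and $n\ge2$, the equation $\kappa\rho=2$ separates the networks on which all manipulators with P1--P4 synchronize from those on which some do not. The behaviour at equality remains open, as do the exact thresholds for $n=1$, for unequal gains and for unequal TOD weights.

\end{document}
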